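\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Band}{\mathcal{R}}
\newcommand{\Rad}{\mathfrak{R}_n(\mathcal{F})}
\newcommand{\DR}{\hat V_{\mathrm{DR}}}
\newcommand{\Imp}{\mathrm{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Coupling Proof of the Generalization Guarantee\\ for Runtime-robust Off-policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalization guarantee tells us when a policy that looks better on logged data is better in fact. Xu, Ye, Ruan and Yang (2022) state such a guarantee for max-min doubly robust learning under runtime uncertainty. Their argument combines symmetrization, the Ledoux--Talagrand contraction inequality and three concentration bounds. We give a shorter proof. One explicit coupling writes the estimation error as a conditional mean of the Rademacher process, and one application of the bounded difference inequality finishes the argument. The published inequality is false under its stated hypotheses alone, as we show by counterexamples. Our proof gives a corrected inequality for all bounded rewards and reward models. It also gives the published inequality, with every constant unchanged and uniformly over the policy class, in two settings: rewards and models in $[0,1]$, and noiseless rewards that lie between the fitted bounds.
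\end{abstract}

\section{Introduction}\label{sec:intro}

Off-policy learning selects a policy from feedback collected under a logging policy $\pi_0$. To guard against disturbances at serving time, \citet{xu2022} score each candidate by its worst doubly robust (DR) estimate over a set of propensities and reward models. Their Theorem~1 says that the true improvement over $\pi_0$ is at least this worst-case empirical improvement, minus a deviation term and a multiple of the Rademacher complexity of the policy class. Their argument has three stages:
\begin{enumerate}
\item a ghost sample symmetrizes the estimation error;
\item a contraction inequality removes the rewards and importance weights;
\item the error, the complexity and the baseline value are concentrated separately, and a union bound joins them.
\end{enumerate}

We use the fact that the DR estimate is linear in the policy. From each logged observation we generate a context $y_i$ and a vector $\eta_i$ of signs, one per action, such that for a constant $C$ and every policy $\pi$,
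\[
\text{DR estimate of }V(\pi)\;-\;V(\pi)
= C\,\E\Big[\frac1n\sum_{i=1}^n\sum_a \eta_{i,a}\,\pi(a|y_i)\,\Big|\,\text{data}\Big].
\]
Unconditionally, the $y_i$ are an ordinary sample of contexts and the signs are independent and fair. Taking the supremum over $\pi$ therefore produces the Rademacher complexity directly, which replaces the first two stages. The third becomes a single step when we concentrate the difference between the error and the complexity.

The published statement needs a correction, so it cannot be proved word for word in every case. Our contributions are the following.
\begin{itemize}
\item We prove the guarantee with corrected coefficients for arbitrary bounded rewards and misspecified models (Theorem~\ref{thm:main}). The whole proof is in Appendices~\ref{app:lemma} and~\ref{app:main}, and it quotes only the bounded difference inequality.
\item We deduce the published inequality, with its exact constants, in two settings (Theorem~\ref{thm:printed}).
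\item We show that the published inequality can fail outside these settings (Proposition~\ref{prop:false}).
\end{itemize}

\section{Background and Related work}\label{sec:related}

We know of no later proof of the theorem of \citet{xu2022}. Table~\ref{tab:routes} compares our argument with theirs and with the one that standard tools provide.

\begin{table}[ht]
\centering\small
\caption{Three routes from the DR error to the complexity of the policy class. Here $\Gamma$ is the score vector of Definition~\ref{def:score} and $\mu$ is the vector of mean rewards.}\label{tab:routes}
\smallskip
\begin{tabular}{|l|p{6.3cm}|p{4.6cm}|}
\hline
 & Tools & Coefficient of the complexity\\ \hline
\citet{xu2022} & Symmetrization, then Ledoux--Talagrand contraction & $2\max\{M_\alpha,\bar r/q\}$, which is not valid in general\\ \hline
Standard route & Symmetrization, then vector contraction (which rests on Khintchine's inequality) & $2\sqrt2\,\sup\|\Gamma\|_2$\\ \hline
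This paper & One explicit coupling & $\sup\|\Gamma\|_1+\sup\|\mu\|_1$\\ \hline
\end{tabular}
\end{table}

\textbf{Robust policy improvement}. A worst-case estimate is at most the estimate at any one feasible point. We take this first step from \citet{xu2022}. The same principle underlies the improvement guarantee of \citet{kalluszhou2018} under unobserved confounding, and \citet{hess2026} give a recent bound of the same shape for that problem. Writing the DR estimate as a linear function of the policy is also standard \citep{dudik2011,athey2021}.

\textbf{Symmetrization and contraction}. Pairing Rademacher complexity with bounded differences is the method of \citet{bartlett2002}. A complexity with one sign per observation and action appears in policy learning in \citet{kallus2018}. Symmetrization supplies only one sign per observation, because the coordinates of an observation are dependent, and scalar contraction \citep{ledoux1991} adds no further signs. The argument of \citet{xu2022} passes over this point. The usual remedy is the vector contraction inequality of \citet{maurer2016}, which is proved by induction over the sample using Khintchine's inequality. Its factor $\sqrt2$ can exceed what the published constant allows, even for rewards and models in $[0,1]$.

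\textbf{Comparison by coupling}. Bounding a convex function of a random vector by realizing the vector as a conditional mean is a classical idea \citep{strassen1965}. So is giving signs a prescribed mean by tilting their law with an affine density, as in a Riesz product; see \citet{pisier2018} for related results on domination by signs. Recent convex-order comparisons include \citet{vanhandel2025} and \citet{bednorz2026}. Closest in purpose is the contraction principle of \citet{khribch2026}, which avoids symmetrization for centered scalar coefficients. We use none of these theorems. Our addition is the particular coupling \eqref{eq:kernel}, which moves the context together with the signs. This lets it handle the centering by $V(\pi)$ and the dependence across actions at once.

\section{Preliminary}\label{sec:prelim}

We first fix the model and recall the statement to be proved.

\textbf{Notation}. There are $k\ge2$ actions. The observations $(x_i,a_i,r_i)$, $i\le n$, are i.i.d., with $x_i\sim P$ and $a_i\sim\pi_0(\cdot|x_i)$. We assume $\pi_0(a|x)\ge q>0$, so that $k\le 1/q$. A policy is written as a probability vector $\pi(x)=(\pi(a|x))_{a\le k}$, and a reward model as a vector $h(x)=(h(a,x))_{a\le k}$. The coordinate vectors are $e_a$. Throughout, $\delta\in(0,1)$, and suprema over the policy class $\F$ are assumed measurable.

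\textbf{Value function}. Let $\mu_a(x)=\E[r_i\mid x_i=x,a_i=a]$. The value of $\pi$ is $V(\pi)=\int\ip{\pi(x)}{\mu(x)}\,P(dx)$.

\textbf{Offline estimator}. For propensities $p$ and a model $h$, put
\[
\DR(\pi;p,h)=\frac1n\sum_{i=1}^n\Big\{\ip{\pi(x_i)}{h(x_i)}+\frac{\pi(a_i|x_i)}{p(a_i|x_i)}\big(r_i-h(a_i,x_i)\big)\Big\}.
\]
At uncertainty level $\alpha>0$, the set $\Pi$ consists of the policies $p$ with $e^{-\alpha}\le p/\pi_0\le e^\alpha$. The \emph{band} $\Band$ consists of the models with $\hat f_a(x)\le h(a,x)\le\hat g_a(x)$, where the fitted bounds satisfy $|\hat f_a|,|\hat g_a|\le M_\alpha$ for a constant $M_\alpha$. The worst-case empirical improvement over a baseline estimate $\hat V(\pi_0)$ is
\[
\Imp(\pi)=\min_{p\in\Pi,\,h\in\Band}\DR(\pi;p,h)-\hat V(\pi_0).
\]

\textbf{Complexity}. Let $\epsilon_1,\dots,\epsilon_n$ be uniform on $\{-1,1\}^k$, independent of each other and of the data, and let
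\[
W=\sup_{\pi\in\F}\Big|\frac1n\sum_{i=1}^n\ip{\pi(x_i)}{\epsilon_i}\Big|.
\]
The appendix of \citet{xu2022} takes $W$ itself as the complexity, while $\E[W\mid x_1,\dots,x_n]$ and $\E W$ are the customary choices. All our results hold with $\Rad$ equal to any of the three.

\textbf{The published guarantee}. Theorem~1 of \citet{xu2022} assumes $\pi_0\in(q,1-q)$, sets $\bar r=\max_i|r_i|$, and asserts for $\pi\in\F$ that, with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
V(\pi)-V(\pi_0)\ge \Imp(\pi)-6\Big(\frac{q+1}{q}M_\alpha+\bar r\Big)\sqrt{\frac{2\log(3/\delta)}{n}}-2\max\Big\{M_\alpha,\frac{\bar r}{q}\Big\}\Rad .
\end{equation}

\textbf{Conventions}. Their proof treats two objects as nonrandom, and we do the same unless we say otherwise.
\begin{itemize}
\item The number $\bar r$ is a constant with $|r_i|\le\bar r$ almost surely.
\item The band contains a model $\hat r$ that does not depend on the sample. This holds if the band is fitted on separate data, on which we condition. It also holds if the band contains $\mu$. Some condition of this kind is necessary (Appendix~\ref{app:false}).
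\end{itemize}
The baseline $\hat V(\pi_0)$ may be the mean logged reward or, as in their proof, $\DR(\pi_0;\pi_0,\hat r)$.

\section{The DR Estimator as an Average of Random Signs}\label{sec:coupling}

The dependence of the DR estimate on an observation can be collected in one vector.

\begin{definition}\label{def:score}
The \emph{score} of the $i$th observation is
\[
\Gamma_i=\hat r(x_i)+\frac{r_i-\hat r(a_i,x_i)}{\pi_0(a_i|x_i)}\,e_{a_i}\in\mathbb{R}^k .
\]
\end{definition}

Action $a$ is logged with probability $\pi_0(a|x_i)$, which cancels the denominator. Hence, for any fixed $\hat r$,
\begin{equation}\label{eq:score}
\E[\Gamma_i\mid x_i]=\mu(x_i),\qquad \DR(\pi;\pi_0,\hat r)=\frac1n\sum_{i=1}^n\ip{\pi(x_i)}{\Gamma_i}.
\end{equation}

\begin{lemma}\label{lem:coupling}
If $\|\Gamma_i\|_1\le s$ and $\|\mu(x_i)\|_1\le t$ almost surely, then
\[
\E\sup_{\pi\in\F}\Big|\frac1n\sum_{i=1}^n\ip{\pi(x_i)}{\Gamma_i}-V(\pi)\Big|\le(s+t)\,\E W .
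\]
\end{lemma}

The proof is in Appendix~\ref{app:lemma}, and the construction is easy to describe. With probability $s/(s+t)$, keep the context $x_i$ and tilt the signs toward $\Gamma_i$. Otherwise draw a new context $y$ and tilt the signs toward $-\mu(y)$. Given the data, the first branch reproduces the estimate and the second subtracts $V(\pi)$, which is the job usually done by a ghost sample. On average over the data, the two tilts cancel because the score is unbiased.

\section{Learning Guarantee}\label{sec:guarantee}

Lemma~\ref{lem:coupling} controls the error in expectation. One concentration step turns it into a guarantee for the max-min objective.

\begin{theorem}\label{thm:main}
Suppose $\|\Gamma_i\|_1\le s$ almost surely, and let $C=s+k\bar r$. With probability at least $1-\delta$, simultaneously for all $\pi\in\F$,
\begin{equation}\label{eq:main}
V(\pi)-V(\pi_0)\ge
\underbrace{\min_{p\in\Pi,\,h\in\Band}\DR(\pi;p,h)-\hat V(\pi_0)}_{\mathrm{I}}
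-\underbrace{C\Big(\Rad+2\sqrt{\frac{2\log(1/\delta)}{n}}\Big)}_{\mathrm{II}} .
\end{equation}
The conclusion also holds with the following explicit constants:
\begin{itemize}
\item[(a)] $C=(k+1/q)(M_\alpha+\bar r)\le 2(M_\alpha+\bar r)/q$, in all cases;
\item[(b)] $C=(k+1/q)\max\{M_\alpha,\bar r\}\le2\max\{M_\alpha,\bar r\}/q$, if the rewards and the values of $\hat r$ are all nonnegative or all nonpositive.
\end{itemize}
\end{theorem}

We prove this in Appendix~\ref{app:main}. Term~I, the complexity measure and the rate in $n$ are those of \eqref{eq:printed}. Only the coefficients in term~II differ, and the uncertainty level still enters them through $M_\alpha$.

Part~(a) is at least as strong as what the steps of \citet{xu2022} would give with their constants carried through correctly. They bound a DR summand by $((q+1)M_\alpha+\bar r)/q$, but the factor $1/q$ on $\bar r$ is lost in their last step. With it restored, their deviation coefficient is $6((q+1)M_\alpha+\bar r)/q\ge 2C$. Their symmetrization and contraction steps each cost a factor $2$, and a coordinate of $\Gamma_i$ can approach $(\bar r+(1-q)M_\alpha)/q$. The resulting complexity coefficient is $4(\bar r+(1-q)M_\alpha)/q\ge C$.

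In two settings no correction is needed at all.

\begin{theorem}\label{thm:printed}
In either of the following settings, with probability at least $1-\delta$, the published inequality \eqref{eq:printed} holds simultaneously for all $\pi\in\F$.
\begin{itemize}
\item[(A)] The sign condition of Theorem~\ref{thm:main}(b) holds, and $M_\alpha\le\bar r\le\frac32M_\alpha$.
\item[(B)] Almost surely, $r_i=\mu_{a_i}(x_i)$ and $\mu\in\Band$, and we take $\hat r=\mu$. Here $\bar r$ may be the sample maximum $\max_i|r_i|$, and the band may depend on the sample in any way.
\end{itemize}
\end{theorem}

Appendix~\ref{app:printed} derives this from Theorem~\ref{thm:main}. Setting~(A) includes rewards and fitted bounds in $[0,1]$, with $M_\alpha=\bar r=1$, under arbitrary noise and misspecification. The classification and click rewards in the experiments of \citet{xu2022} have this range. Setting~(B) takes literally two features of their paper that its theorem does not list as hypotheses: the reward is a fixed function of action and context, and $\hat f,\hat g$ bound it. It needs no restriction on signs or on the ratio of $M_\alpha$ to $\bar r$.

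\section{Counterexamples}\label{sec:false}

Two questions remain about the published statement.

\textbf{Q1:} can the restrictions in Theorem~\ref{thm:printed} simply be removed?

\textbf{Q2:} if not, is it enough that rewards and models share a bound, so that $M_\alpha=\bar r$?

The answer to both is no.

\begin{proposition}\label{prop:false}
Inequality \eqref{eq:printed} can fail with probability greater than $\delta$, even when $\pi_0\in(q,1-q)$, the band is nonrandom, and $|r_i|=\bar r$ almost surely. This happens in instances of each of the following kinds:
\begin{itemize}
\item[(i)] $\F$ is a single policy, the rewards are noisy, and $\mu\in\Band$;
\item[(ii)] all rewards are zero, and $\hat f=\hat g=-1$;
\item[(iii)] the rewards are noiseless and of both signs, and $M_\alpha=\bar r=1$.
\end{itemize}
In (ii) and (iii), failure means that some $\pi\in\F$ violates \eqref{eq:printed}.
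\end{proposition}

The instances are in Appendix~\ref{app:false}. The first exploits the missing factor $1/q$ in the deviation term, and refutes \eqref{eq:printed} even for a policy fixed in advance. The second shows that $M_\alpha$ also needs a factor of order $1/q$ in the complexity term. The third shows that the sign condition in setting~(A) cannot be dropped.

\section{Conclusion}

The generalization guarantee for max-min DR learning follows from one coupling and one concentration bound. The argument uses only that the estimate is linear in the policy and that its score is bounded and conditionally unbiased. It gives corrected coefficients in general and the published ones in the settings of Theorem~\ref{thm:printed}. We have not determined the exact range of parameters for which the published coefficients are valid.

\appendix
\section*{Appendix}

Appendices~\ref{app:lemma} and~\ref{app:main} prove the guarantee. Appendix~\ref{app:printed} recovers the published constants, and Appendix~\ref{app:false} gives the counterexamples.

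\section{Proof of Lemma~\ref{lem:coupling}}\label{app:lemma}

\begin{proof}
Let $C=s+t$; the case $C=0$ is trivial. Given the data, draw pairs $(y_i,\eta_i)$ independently, with $y_i$ a context and $\eta_i\in\{-1,1\}^k$, from
\begin{equation}\label{eq:kernel}
K_i(dy,\eta)=\frac{2^{-k}}{C}\Big[\big(s+\ip{\Gamma_i}{\eta}\big)\,\delta_{x_i}(dy)+\big(t-\ip{\mu(y)}{\eta}\big)\,P(dy)\Big],
\end{equation}
where $\delta_{x_i}$ is the point mass at $x_i$. Both weights are nonnegative by the $\ell_1$ bounds. The total mass is one because $\sum_\eta\eta=0$.

By \eqref{eq:score}, the first term in the bracket averages over the data to $(s+\ip{\mu(y)}{\eta})P(dy)$. Thus $\E K_i(dy,\eta)=2^{-k}P(dy)$. Since $K_i$ depends only on the $i$th observation, the pairs are also unconditionally independent. So $(y_i,\eta_i)_{i\le n}$ has the same law as $(x_i,\epsilon_i)_{i\le n}$.

Next, $2^{-k}\sum_\eta\ip{v}{\eta}\ip{w}{\eta}=\ip{v}{w}$ for all $v,w\in\mathbb{R}^k$. Therefore, for every $\pi$,
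\[
C\,\E\big[\ip{\pi(y_i)}{\eta_i}\,\big|\,\text{data}\big]=\ip{\pi(x_i)}{\Gamma_i}-V(\pi).
\]
Average over $i$, and move the absolute value and the supremum inside the conditional expectation:
\[
\sup_{\pi\in\F}\Big|\frac1n\sum_i\ip{\pi(x_i)}{\Gamma_i}-V(\pi)\Big|
\le C\,\E\Big[\sup_{\pi\in\F}\Big|\frac1n\sum_i\ip{\pi(y_i)}{\eta_i}\Big|\;\Big|\;\text{data}\Big].
\]
The right side has expectation $C\,\E W$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We quote one standard result.

\begin{lemma}[Bounded differences; \citealp{mcdiarmid1989}]\label{lem:mcd}
Let $\Phi$ be a function of $n$ independent random variables that changes by at most $c$ when any one of them is replaced. Then $\Prob(\Phi-\E\Phi>z)\le\exp(-2z^2/(nc^2))$ for all $z>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\hat V(\pi_0)=\frac1n\sum_ib_i$, where $b_i=r_i$ or $b_i=\ip{\pi_0(x_i)}{\Gamma_i}$. In both cases $\E b_i=V(\pi_0)$. In both cases also $|\ip{\pi(x_i)}{\Gamma_i}-b_i|\le s+\bar r\le C$, because the entries of $\pi$ and of $\pi-\pi_0$ lie in $[-1,1]$. The pair $(\pi_0,\hat r)$ is feasible in the minimum, so every $\pi\in\F$ satisfies
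\[
\Imp(\pi)-V(\pi)+V(\pi_0)\le G:=\sup_{\pi'\in\F}\Big\{\frac1n\sum_i\big(\ip{\pi'(x_i)}{\Gamma_i}-b_i\big)-V(\pi')+V(\pi_0)\Big\}.
\]
Let $\Phi=G-C\,\Rad$. Lemma~\ref{lem:coupling} with $t=k\bar r$ gives $\E\Phi\le0$. Replacing one tuple $(x_i,a_i,r_i,\epsilon_i)$ changes $G$ by at most $2C/n$ and $\Rad$ by at most $2/n$. By Lemma~\ref{lem:mcd} with $c=4C/n$, with probability at least $1-\delta$,
\begin{equation}\label{eq:G}
G\le C\,\Rad+2C\sqrt{2\log(1/\delta)/n}.
\end{equation}
This proves \eqref{eq:main}.

For (a), Definition~\ref{def:score} allows $s=kM_\alpha+(M_\alpha+\bar r)/q$. For (b), let $B=\max\{M_\alpha,\bar r\}$. The rewards and the values of $\hat r$ all lie in $[0,B]$ or all lie in $[-B,0]$. Subtract the midpoint of that interval from both. This leaves $G$ unchanged, since policies sum to one. The bound in (a) then applies with $B/2$ in place of both $M_\alpha$ and $\bar r$.
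\end{proof}

\section{Proof of Theorem~\ref{thm:printed}}\label{app:printed}

\begin{proof}
\textbf{Setting (A)}. Theorem~\ref{thm:main}(b) gives $C\le2\bar r/q$, and hence $2C\le6M_\alpha/q$. So \eqref{eq:main} implies \eqref{eq:printed}.

\textbf{Setting (B)}. Write $M=M_\alpha$. Here $\Gamma_i=\mu(x_i)$ and $|\mu_a|\le M$. The only extra work is to allow the random value $\bar r=\max_i|r_i|$, which we do by clipping at a quantile.

Let $L=\log(3/\delta)$ and $\lambda=\sqrt{2L/n}$. If $\lambda\ge1$, then $G\le4M\le6M\lambda$ and \eqref{eq:printed} holds surely. Otherwise choose a constant $\tau\in[0,M]$ with
\[
\Prob(|r_1|>\tau)\le L/n\le\Prob(|r_1|\ge\tau).
\]
Let $\mu^\tau$ be $\mu$ with each coordinate clipped to $[-\tau,\tau]$. Let $G^\tau$ be the quantity $G$ when both the reward function and the model are $\mu^\tau$. With $d(x)=\|\mu(x)-\mu^\tau(x)\|_\infty\in[0,M]$, we have
\[
G\le G^\tau+\frac2n\sum_id(x_i)+2\,\E d(x_1).
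\]
If $d(x_1)>0$, an action whose reward exceeds $\tau$ in absolute value is logged with probability at least $q$. Hence $\E d(x_1)\le ML/(nq)\le M\lambda/(2q)$. Each of the following fails with probability at most $\delta/3$:
\begin{itemize}
\item $\tau\le\bar r$, since $(1-L/n)^n\le e^{-L}$;
\item $\frac1n\sum_id(x_i)\le\E d(x_1)+M\lambda/2$, by Lemma~\ref{lem:mcd};
\item $G^\tau\le(2\tau/q)(\Rad+2\lambda)$, by \eqref{eq:G} with $s=k\tau$ and $C=2k\tau\le2\tau/q$.
\end{itemize}
When all three hold, $G\le(2\bar r/q)\Rad+(6/q+1)M\lambda$, which implies \eqref{eq:printed}.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

We call the amount subtracted from $\Imp(\pi)$ in \eqref{eq:printed} the \emph{penalty}. Each instance works for both baselines and all three versions of $\Rad$.

\begin{proof}
\textbf{Instance (i)}. Take one context, $k=2$, $n=64$, $q=1/200$ and $\pi_0=(1/100,\,99/100)$. Let $\F$ contain only $\pi=e_1$. The rewards are independent fair signs, so $\bar r=1$ and $V(\pi)=V(\pi_0)=0$. Take $\hat g=-\hat f=M_\alpha=\tanh\alpha$. These are the population minimizers of the asymmetric squared losses that \citet{xu2022} use to fit the band.

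The event that $a_i=1$, $r_i=1$ and $\epsilon_{i,1}=(-1)^i$ for all $i$ has probability $400^{-64}$. Let $\delta$ be half of this number. On the event, $W=0$; also $\E W\le1/8$, so $\Rad\le1/8$ in each version. As $\alpha\downarrow0$, on this event $\Imp(\pi)\to100-1=99$, while the penalty tends to at most
\[
6\sqrt{2\log400+(\log6)/32}+400/8<71 .
\]
Thus \eqref{eq:printed} fails with probability at least $2\delta$ for small $\alpha>0$.

\textbf{Instance (ii)}. Let contexts be uniform on $[0,1]$, let $\pi_0$ be uniform on $k\ge4$ actions, and let $q=1/(k+1)$. Take zero rewards and $\hat f=\hat g=-1$, so that $\bar r=0$, $M_\alpha=1$ and every value is zero. Let $\F$ consist of the deterministic policies that are step functions with rational breakpoints. Almost surely some $\pi\in\F$ chooses $a_i$ at every $x_i$, and it has $\Imp(\pi)\ge ke^{-\alpha}-1$. Since $\Rad\le1$, the penalty is at most $2+O(n^{-1/2})$ for fixed $k$ and $\delta$. So \eqref{eq:printed} fails almost surely when $\alpha<\log(k/3)$ and $n$ is large.

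\textbf{Instance (iii)}. Let $k=10^{12}$, $m=10^4$ and $q=1/(k+1)$, and fix $\delta$. Contexts are uniform on $[0,1]$. Let $u$ be the uniform probability vector on all actions, and $u'$ the uniform one on the first $m$. Take $\pi_0=u$. The rewards are noiseless, with $\mu_a=-1$ for $a\le m$ and $\mu_a=1$ otherwise. Let $\hat f=\hat g=-\mu$, so that $\Gamma_i=-\mu+2k\mu_{a_i}e_{a_i}$. Define
\[
v_0=5(u'-u),\qquad v_a=-\big(1-\tfrac1m\big)(e_a-u)\quad(1\le a\le m),\qquad v_a=e_a-u\quad(a>m).
\]
These vectors sum to zero and have entries at least $-1$. Let $\F$ consist of the policies $x\mapsto u+v_{j(x)}/k$, where $j$ is a step function with rational breakpoints and values in $\{0,\dots,k\}$.

We first bound the penalty. For a uniform sign vector $\epsilon$, Lemma~\ref{lem:mcd} shows that $|\ip{u}{\epsilon}|\le1/(2m)$ and $\ip{u'}{\epsilon}\le1/10$, except with probability at most $2e^{-1250}+e^{-50}<10^{-21}$. When both bounds hold, each of the three kinds of vector satisfies $\ip{v_j}{\epsilon}\le1-\ip{u}{\epsilon}$. In every case $\ip{v_j}{\epsilon}\le10$ and $1-\ip{u}{\epsilon}\ge0$. Hence $\E\max_j\ip{v_j}{\epsilon}\le1+10^{-20}$. Moreover,
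\[
W\le\Big|\frac1n\sum_i\ip{u}{\epsilon_i}\Big|+\frac1k\max_{\sigma=\pm1}\frac1n\sum_i\max_j\ip{v_j}{\sigma\epsilon_i},
\]
and the right side does not involve the contexts. By the law of large numbers and bounded convergence, the upper limit of the penalty as $n\to\infty$ is almost surely at most $2(k+1)(1+10^{-20})/k<(2k+3)/k$.

Now choose $\pi\in\F$ with $j(x_i)=a_i$ for all $i$, and with $j=0$ outside a set of measure at most $1/n$. Then
\[
k\big(V(\pi_0)-V(\pi)\big)\to-\ip{v_0}{\mu}=10(1-m/k)>9.9 .
\]
For $a=a_i$ we have $\mu_a\ip{e_a-u}{\Gamma_i}=2k-3+\mu_a\ip{u}{\mu}\ge2k-4$. The factor $1-1/m$ in $v_{a_i}$ occurs with probability $m/k$, so
\[
\E\ip{v_{a_i}}{\Gamma_i}\ge(2k-4)(1-1/k)\ge2k-6 .
\]
Also $\frac1n\sum_i\ip{u}{\Gamma_i}-\hat V(\pi_0)\to0$. Minimizing over $p\in\Pi$ lowers the DR estimate by at most $2k(e^\alpha-1)$, and we fix $\alpha>0$ so that this is below $1/(2k)$. Almost surely, then,
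\[
\liminf_{n\to\infty}\big(\Imp(\pi)-V(\pi)+V(\pi_0)\big)\ge\frac{2k-6+9.9-0.5}{k}>\frac{2k+3}{k}.
\]
So \eqref{eq:printed} fails with probability tending to one.
\end{proof}

\textbf{Why the band must contain a fixed model}. Take zero rewards, contexts uniform on $[0,1]$, $\pi_0=(1/4,\,3/4)$ and $\F=\{e_1\}$. Let $\hat f=\hat g$ equal $0$ at the logged pairs $(a_i,x_i)$ and $1$ elsewhere. Then $\Imp(e_1)$ tends to $3/4$ with the mean-reward baseline, and to $3/8$ with the DR baseline built from this model. The true improvement is zero and the penalty tends to zero. Boundedness alone therefore cannot support a guarantee of this form when the band is fitted on the same sample.

\end{document}
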